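# The Price of an Unbounded Loss for Momentum SGD with Polynomially Decaying Learning Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

SGD with momentum (SGDM) was recently shown to find relaxed Goldstein stationary points of $G$-Lipschitz, $\rho$-weakly convex risks at the optimal rate, even for $\rho$ as large as $G^2/(\delta\epsilon)$ [1]. For decaying and adaptive learning rates that result assumes a bounded loss, and [1] asks whether the assumption can be dropped. We show that it can for AMSGrad and that it cannot for polynomial decay. The obstruction is a loss spike: with exact gradients in two dimensions, SGDM can climb far above its initial value.

Let $\Delta$ be the initial gap, let $\delta$ and $\epsilon$ be small, and let $\epsilon/\delta\le\rho\le G^2/(\delta\epsilon)$. Without a loss bound, every schedule $\eta(t+1)^{-a}$ with $0<a<1$, combined with any constant momentum parameter, needs in the worst case

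$$\Omega\Big(\frac{\rho\Delta}{\epsilon^2}\min\Big\{\Big(\frac{\Delta}{\delta\epsilon}\Big)^{a},\Big(\frac G\epsilon\Big)^{\frac{2a}{1-a}}\Big\}\Big)$$

iterations before any iterate is stationary. The sum of this quantity and the optimal rate suffices, up to a constant. For the particular tuning of [1], we also determine the complexity as a function of the loss bound.

## 1 Introduction

We consider the minimization of a weakly convex risk $f(w)=\mathbb E[\ell(w;Z)]$ over $\mathbb R^d$. Starting from $m_0=w_1=0$, SGDM iterates

$$m_t=(1-\beta)m_{t-1}+\beta\hat g_t,\qquad w_{t+1}=w_t-\eta_tm_t, \tag{1}$$

where $\beta\in(0,1]$ is constant during the run and $\hat g_t\in\partial\ell(w_t;z_t)$ for i.i.d. samples $z_t$.

### 1.1 Motivation

The striking feature of [1] is how little the weak convexity parameter matters. For $(\mu,\epsilon)$-stationarity, defined below, the complexity is $O(\mu^{1/2}\epsilon^{-4}+\rho^2\mu^{-1/2})$. In the standard guarantee for SGD [2], by contrast, $\rho$ multiplies $\epsilon^{-4}$.

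The same rate is obtained in [1] for constant, decaying and AMSGrad learning rates. However, the last two results replace the initial gap $\Delta$ by a global bound $M$ on the loss. This may look like a proof artifact, since a Lipschitz loss cannot diverge exponentially and the early steps are a small part of the run. Whether the bound is needed is posed in [1, Section 5].

### 1.2 Our contribution

- **The height of the spike.** For polynomial decay, we identify the quantity that replaces $M$. It grows exponentially with the length of the initial phase in which $\eta_t>1/\rho$, until Lipschitz continuity caps it. Theorems 1 and 3 give upper and lower bounds of the same form, under explicit parameter conditions.
- **AMSGrad needs no loss bound.** Its bias correction also produces large early learning rates, but they decay fast enough to prevent the spike (Theorem 2).
- **The tuning of [1].** Corollary 1 gives its complexity up to constants, in the range of $\rho$ where [1] promises the optimal rate. For $M=\infty$, $\mu\le1$ and small $\epsilon$, the additive $\rho^2$ becomes $\rho^4$, up to a logarithm.
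- **Every other tuning.** For small $\delta$ and $\epsilon$, retuning $(\eta,\beta)$ reduces the loss but cannot remove it. The range of $\rho$ that permits the optimal rate shrinks by an explicit polynomial factor (Theorem 4).

The lower bounds use exact gradients in at most three dimensions. They apply to every iterate, so no rule for selecting an iterate avoids them. The hard instances depend on the tuning.

## 2 Preliminaries

### 2.1 Notation and definitions

Following [1], define

$$\|\partial_{+\mu}f(w)\|^2=\inf\big\{\|\mathbb Eg\|^2+\mu\,\mathbb E\|v-w\|^2\big\},$$

where the infimum is over random pairs $(v,g)$ with $g\in\partial f(v)$ almost surely. We call $w$ *$(\mu,\epsilon)$-stationary* if $\|\partial_{+\mu}f(w)\|\le\epsilon$, and we write $\delta=\epsilon/\sqrt\mu$. Every $(\delta/2,\epsilon/2)$-Goldstein stationary point is $(\mu,\epsilon)$-stationary, so our lower bounds also cover that criterion.

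A *late output* is an index $S\in(T/3,T]$, independent of the run, with $\mathbb P(S=t)\le12/T$ for all $t$. Examples are the uniform index and the Option-II index used in [1, Corollaries 2 and 3].

Put $\gamma_t=1-(1-\beta)^t$ and $f^*=\inf f$. Positive constants $c,C$ depend only on the decay exponent $a$.

### 2.2 Key assumptions

**Assumption 1.** Each loss is $G$-Lipschitz, $f$ is $\rho$-weakly convex, and $f(0)-f^*\le\Delta$.

**Assumption 2.** With $\mathcal F_t=\sigma(z_1,\dots,z_t)$, we have $g_t:=\mathbb E[\hat g_t\mid\mathcal F_{t-1}]\in\partial f(w_t)$.

**Assumption 3.** The losses take values in $[0,M]$. We allow $M=\infty$, which means that there is no upper bound.

An *instance* is a problem satisfying these assumptions. It is *noiseless* if $\ell(\cdot;z)=f$ for all $z$.

## 3 Analysis

### 3.1 Results under time-decaying learning rates

Except in Section 3.2 and Appendices A and B.2, we fix $a\in(0,1)$ and take $\eta_t=\eta(t+1)^{-a}$. The learning rate exceeds $1/\rho$ exactly when $t+1<\tau$, where

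$$\tau=(\rho\eta)^{1/a}.$$

For $b>0$, define the spike height

$$H_b=\min\big\{M,\ \Delta e^{b\beta\tau},\ \Delta+G^2\tau/\rho\big\}.$$

**Theorem 1.** *Suppose that $\rho\Delta\ge G^2$, $\beta T\ge24$, $\rho\eta_T\le1/16$ and $\sqrt\mu\,\eta_T\le\beta$. On every instance, every late output satisfies*

$$\mathbb E\|\partial_{+\mu}f(w_S)\|^2\le C\Big(\frac{H_C}{\eta_TT}+\beta G^2+\frac{G^2}{(\beta T)^2}\Big).$$

The proof is in Appendix B.1. For $a=1/2$, the branch $M$ recovers the order of [1, Theorem 2]. The other two branches need no loss bound.

### 3.2 Results under adaptive learning rates

**Theorem 2.** *Let $\eta_t=\alpha_t/\gamma_t$, where $\alpha_t$ is $\mathcal F_t$-measurable, nonincreasing, and lies in a fixed interval $[\alpha/\kappa,\alpha]$. Suppose that $\beta T\ge24$, $\rho\alpha\le1/4$ and $\sqrt\mu\,\alpha\le\beta$. On every instance, including those with $M=\infty$, every late output satisfies*

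$$\mathbb E\|\partial_{+\mu}f(w_S)\|^2=O\Big(\kappa\Big(\frac{\Delta}{\alpha T}+\beta G^2+\frac{G^2\log T}{T}\Big)\Big).$$

See Appendix B.2 for the proof.

**Remark 1.** The norm-based AMSGrad of [1, Corollary 3] has this form when $\hat v_0\le G^2$. There $\alpha=\mu^{-1/4}T^{-1/2}$, $\beta=\sqrt6\,\mu^{1/4}T^{-1/2}$ and $\kappa=(G+\varepsilon)/(\sqrt{\hat v_0}+\varepsilon)$, where $\varepsilon$ is the safeguard. For constant $G,\Delta,\kappa$ and $\epsilon\le1$, the complexity is

$$O\big(\mu^{1/2}\epsilon^{-4}+(1+\rho^2)\mu^{-1/2}+\epsilon^{-2}\log(2/\epsilon)\big).$$

This holds for any second-moment decay parameter.

### 3.3 Lower bound analysis

The spike allowed by Theorem 1 does occur, and it delays stationarity by the predicted amount.

**Theorem 3.** *Let $\eta>0$ and $\beta\in(0,1]$. Suppose that*

$$\epsilon\le\tfrac1{120}\min\{G,\sqrt{\beta\rho\Delta}\},\qquad\delta\le\frac{\Delta}{6G},\qquad M\ge2\max\{\Delta,G^2/\rho\}.$$

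*There is a noiseless instance on $\mathbb R^2$ on which some iterate has $f(w_t)-f^*\ge cH_c$. Moreover, none of $w_1,\dots,w_T$ is $(\mu,\epsilon)$-stationary whenever $\epsilon^2\le cH_c/(\eta_TT)$.*

The construction, in Appendix B.3, is a rising row of humps. Each iterate lands on the far side of a hump, where the gradient pushes it forward. It then takes a longer step and clears a higher hump. When the learning rate becomes small, the iterate is left on a high plateau with a gentle slope in a second coordinate.

**Corollary 1.** *Let $G=\Delta=1$, $M\in[2,\infty]$, $\epsilon\le\min\{1/120,\sqrt\mu/6\}$ and $1\le\rho\le\sqrt\mu/\epsilon^2$. For $T\ge6\sqrt\mu$, use the tuning of [1, Corollary 2]:*

$$\eta_t=\mu^{-1/4}(t+1)^{-1/2},\qquad\beta=\sqrt6\,\mu^{1/4}T^{-1/2}.$$

*Put $Z=\rho^2\epsilon^2/\sqrt\mu$ and*

$$T^\star=\frac{\sqrt\mu}{\epsilon^4}\min\Big\{M,\ \frac{2+Z}{\log(2+Z)},\ 1+\frac\rho{\sqrt\mu}\Big\}^2.$$

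*If $T\ge CT^\star$, every late output has $\mathbb E\|\partial_{+\mu}f(w_S)\|\le\epsilon$ on every instance. If $T\le cT^\star$, there is a noiseless instance on which none of $w_1,\dots,w_T$ is $(\mu,\epsilon)$-stationary.*

The proof is in Appendix B.4. In particular, the factor $M^2$ in [1, Corollary 2] is necessary when $\rho$ is large.

One could try to suppress the spike by decreasing $\beta$. The next result, proved in Appendix B.5, limits this strategy.

**Proposition 1.** *Let $M=\infty$, $\epsilon\le G/300$, $\rho\ge\sqrt\mu$ and $N=\Delta/(\delta\epsilon)$. There is an absolute constant $c_0>0$ with the following property. If $\max\{\beta T,\log^3(eT)\}\le c_0N$, then for every $\eta>0$ there is a noiseless instance on $\mathbb R^3$ on which none of $w_1,\dots,w_T$ is $(\mu,\epsilon)$-stationary.*

Together, the two constructions determine the cost of decay under the best tuning.

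**Theorem 4.** *Let $M=\infty$, $\epsilon\le cG$, $\delta\le\Delta/(6G)$ and $\epsilon/\delta\le\rho\le G^2/(\delta\epsilon)$. Define*

$$T_{\rm opt}=\frac{\Delta G^2}{\delta\epsilon^3},\qquad\Lambda=\min\Big\{\Big(\frac\Delta{\delta\epsilon}\Big)^a,\Big(\frac G\epsilon\Big)^{\frac{2a}{1-a}}\Big\},\qquad Q=\frac{\rho\Delta}{\epsilon^2}\Lambda.$$

*(a) If $T\le cQ$, then for every $\eta>0$ and $\beta\in(0,1]$ there is a noiseless instance in at most three dimensions on which none of $w_1,\dots,w_T$ is $(\mu,\epsilon)$-stationary.*

*(b) If $T\ge C(T_{\rm opt}+Q)$, then some $(\eta,\beta)$ gives $\mathbb E\|\partial_{+\mu}f(w_S)\|\le\epsilon$ for every late output and every instance.*

See Appendix B.6 for the proof.

**Remark 2.** A constant learning rate attains $O(T_{\rm opt})$ throughout this range of $\rho$, by [1, Theorem 1]. Polynomial decay attains it if and only if $\rho=O(G^2/(\delta\epsilon\Lambda))$.

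### 3.4 Comparison with prior results

The table takes $G=\Delta=\mu=1$, small $\epsilon$, and $1\le\rho\le\epsilon^{-2}$.

| Learning rate | Loss bound | Iterations | Source |
|---|---|---|---|
| Constant | None | $O(\epsilon^{-4})$ | [1] |
| $t^{-1/2}$, tuning of [1] | $O(1)$ | $O(\epsilon^{-4})$ | [1] |
| AMSGrad, $\kappa=O(1)$ | $O(1)$ | $O(\epsilon^{-4})$ | [1] |
| AMSGrad, $\kappa=O(1)$ | None | $O(\epsilon^{-4})$ | Theorem 2 |
| $t^{-1/2}$, tuning of [1] | None | $\Theta(\epsilon^{-4}+\rho^4/\log^2(2+\rho\epsilon))$ | Corollary 1 |
| $t^{-a}$, best tuning | None | $O(\epsilon^{-4}+\rho\epsilon^{-2-2a})$ and $\Omega(\rho\epsilon^{-2-2a})$ | Theorem 4 |

At $\rho=\epsilon^{-2}$ and $a=1/2$, dropping the loss bound changes $\epsilon^{-4}$ to $\epsilon^{-8}/\log^2(1/\epsilon)$. The best retuning gives $\Theta(\epsilon^{-5})$.

## 4 Further related work

The rate $T_{\rm opt}$ is due to Cutkosky, Mehta and Orabona [3]. Kornowski [4] shows that it is necessary for zero-respecting methods on Lipschitz functions, even with exact gradients. Li and Pan [5] settle the oracle complexity of Moreau-envelope stationarity. These bounds do not distinguish between schedules.

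The closest earlier lower bound is by Yang, Li, Fatkhullin and He [6]. They show that untuned SGD with decaying steps suffers an exponential factor on smooth functions with unbounded gradients. The outline of an unstable phase followed by slow descent comes from their work. Here the gradients are bounded, momentum controls the growth, and Theorem 4 holds for every tuning. Goujaud, Taylor and Dieuleveut [7] study a related failure, the cycling of constant-parameter heavy ball.

Fitting a function to a prescribed trajectory is a standard technique; see, for example, Drori and Shamir [8]. Our upper bounds adapt the heavy-ball energy used by Mai and Johansson [9, Lemma 3.1] and the geometric stationarity certificate of [1, 10].

## 5 Conclusion

The bounded-loss assumption of [1] is unnecessary for AMSGrad. For polynomial decay, it hides a polynomial loss that no tuning removes.

**Open questions.** We have not treated time-varying momentum or outputs that average iterates. We have also not determined the best-tuned complexity for a finite $M\gg\Delta$.

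## References

[1] Anonymous. Momentum makes (adaptive) subgradient methods optimal for stochastic nonsmooth nonconvex optimization. Submission to ICLR 2027.

[2] D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*, 2019.

[3] A. Cutkosky, H. Mehta and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.

[4] G. Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780, 2026.

[5] J. Li and S. Pan. Optimal oracle complexity for weakly convex optimization. arXiv:2608.03246, 2026.

[6] J. Yang, X. Li, I. Fatkhullin and N. He. Two sides of one coin: the limits of untuned SGD and the power of adaptive methods. *NeurIPS*, 2023.

[7] B. Goujaud, A. Taylor and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.

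[8] Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.

[9] V. Mai and M. Johansson. Convergence of a stochastic gradient method with momentum for non-smooth non-convex optimization. *ICML*, 2020.

[10] Q. Zhang and A. Cutkosky. Random scaling and momentum for non-smooth non-convex optimization. *ICML*, 2024.

[11] L. J. Mordell. On the Kusmin–Landau inequality for exponential sums. *Acta Arith.*, 1958.

## A Preliminary lemmas

In this section $\eta_0\ge\eta_1\ge\dots>0$ are bounded, $\eta_t$ is $\mathcal F_t$-measurable for $t\ge1$, and $\eta_0$ is $\mathcal F_1$-measurable. Define

$$V_t=(1-\beta)(f(w_t)-f^*)+\frac{\eta_{t-1}}{2\beta}\|m_t\|^2.$$

Note that $\|m_t\|\le G$ and $V_1\le\Delta+\beta\eta_0G^2/2$.

**Lemma 1.** *For $t\ge1$,*

$$\mathbb E[V_{t+1}\mid\mathcal F_t]\le V_t-\frac12\Big(\eta_t+\frac{\eta_{t-1}-\eta_t}\beta\Big)\|m_t\|^2+e_t+\frac{\beta\eta_tG^2}2,$$

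*where $e_t=\min\{\rho\eta_t^2\|m_t\|^2/2,\ 2\eta_tG^2\}$.*

*Proof.* Expanding (1) and using $(1-\beta)^2\le1-\beta$ gives

$$\frac{\eta_t}{2\beta}\mathbb E[\|m_{t+1}\|^2\mid\mathcal F_t]\le\frac{\eta_t(1-\beta)}{2\beta}\|m_t\|^2+(1-\beta)\langle g_{t+1},w_t-w_{t+1}\rangle+\frac{\beta\eta_tG^2}2.$$

The inner product is at most $f(w_t)-f(w_{t+1})+e_t$. The first branch of $e_t$ follows from weak convexity and the second from Lipschitz continuity. ∎

**Lemma 2.** *Let $\beta T\ge24$ and $t_0=\lceil T/4\rceil$. Suppose that deterministic bounds $\underline\eta\le\eta_t\le\bar\eta\le1/(2\rho)$ hold for $t_0\le t\le T$. Then every late output satisfies*

$$\mathbb E\|\partial_{+\mu}f(w_S)\|^2=O\Big(\Big(1+\frac{\mu\bar\eta^2}{\beta^2}\Big)\frac UT\Big),\qquad U=\frac{\mathbb EV_{t_0}+\beta G^2\bar\eta T}{\underline\eta}.$$

*Proof.* Summing Lemma 1 gives $\sum_{t=t_0}^T\mathbb E\|m_t\|^2\le4U$. The definition of $V_{t_0}$ gives $\mathbb E\|m_{t_0}\|^2\le2\beta U$.

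Fix $t>T/3$ and put $\pi_r=\beta(1-\beta)^{t-r}$ for $t_0<r\le t$. Since $t-t_0\ge T/24$, these weights sum to at least $1/2$. Normalizing them yields

$$\|\partial_{+\mu}f(w_t)\|^2\le4\Big\|\sum_r\pi_rg_r\Big\|^2+2\mu\sum_r\pi_r\|w_r-w_t\|^2. \tag{2}$$

We have

$$\sum_r\pi_rg_r=m_t-(1-\beta)^{t-t_0}m_{t_0}-\sum_r\pi_r(\hat g_r-g_r).$$

The last sum consists of martingale differences and has second moment at most $\beta G^2$. The first term of (2) therefore has total expectation $O(U)$ when summed over $t$.

For the second term, use $\|w_{t-k}-w_t\|^2\le k\bar\eta^2\sum_{i=t-k}^{t-1}\|m_i\|^2$ and $\sum_k\beta(1-\beta)^kk^2\le2/\beta^2$. Its total expectation is $O(\mu\bar\eta^2U/\beta^2)$. Finally, use $\mathbb P(S=t)\le12/T$. ∎

## B Proofs for Section 3

For polynomial decay we repeatedly use the following facts: $\eta_{t-1}\le2\eta_t$, the sequence $t\eta_t$ is nondecreasing, and

$$\sum_{t=1}^T\eta_t\le\frac{2\eta_TT}{1-a}. \tag{3}$$

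### B.1 Proof of Theorem 1

For $T/8\le t\le T$ we have $\eta_T\le\eta_t\le8\eta_T\le1/(2\rho)$. By Lemma 2, it suffices to bound $\mathbb EV_{t_0}$ by each branch of $H_C$, up to the error terms in the theorem.

Let $k$ count the indices $t\ge1$ with $\rho\eta_t>1$. Then $k<t_0$ and

$$\Sigma:=\sum_{t=1}^k\eta_t\le\frac{\tau}{(1-a)\rho}.$$

Suppose $k\ge1$. Since $e_t\le\beta\rho\eta_tV_t$ and $G^2\le\rho\Delta$, Lemma 1 gives

$$\mathbb EV_{k+1}\le e^{\beta\rho\Sigma}(\Delta+2\beta G^2\Sigma)\le\Delta e^{3\beta\rho\Sigma}.$$

Using $e_t\le2\eta_tG^2$ instead gives $\mathbb EV_{k+1}\le\Delta+4G^2\Sigma$. If $k=0$, we simply have $V_1\le\Delta+\beta\eta_1G^2$.

Each step $t>k$ adds at most $\beta\eta_tG^2/2$ in expectation. With (3), this proves the two branches that do not involve $M$.

Now let $M<\infty$. We have $V_t-M\le\eta_t\|m_t\|^2/\beta$. For $t\ge T/8$, Lemma 1 therefore gives

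$$\mathbb E[V_{t+1}-M]\le(1-\beta/4)\,\mathbb E[V_t-M]+4\beta\eta_TG^2.$$

At time $\lceil T/8\rceil$ we have $V_t-M\le8\eta_TG^2/\beta$, and at least $T/12$ steps remain before $t_0$. Hence

$$\frac{\mathbb EV_{t_0}}{\eta_TT}\le\frac M{\eta_TT}+\frac{8G^2e^{-\beta T/48}}{\beta T}+4\beta G^2.$$

The middle term is $O(G^2/(\beta T)^2)$. ∎

### B.2 Proof of Theorem 2

Set $\eta_0=2\eta_1$. For $t\ge2$ we have $\eta_{t-1}\ge\eta_t\gamma_t/\gamma_{t-1}$ and $\gamma_t-\gamma_{t-1}=\beta(1-\gamma_{t-1})$. It follows that

$$\eta_t+\frac{\eta_{t-1}-\eta_t}\beta\ge\frac{\eta_t}{\gamma_t}\ge\rho\eta_t^2.$$

The same holds for $t=1$, because $\gamma_1=\beta$. So the negative term in Lemma 1 absorbs $e_t$ at every step.

Since $1/\gamma_t\le1+1/(\beta t)$, we obtain $\mathbb EV_{t_0}\le\Delta+O(\alpha G^2(\beta T+\log T))$. Now apply Lemma 2 with $\underline\eta=\alpha/\kappa$ and $\bar\eta=2\alpha$. ∎

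### B.3 Proof of Theorem 3

**Step 1: the trajectory.** Put $\rho_0=\rho/2$ and

$$F=\tfrac1{40}\min\{G,\sqrt{\beta\rho_0\Delta}\}\ge2\epsilon.$$

Let $n$ count the indices $t\ge1$ with $\rho_0\eta_t\ge80$. Then

$$\tau\le160^{1/a}(n+2). \tag{4}$$

Start from $q_0=y_1=0$ and $F_1=F$. For $1\le t\le n$, define

$$q_t=(1-\beta)q_{t-1}+\beta F_t,\qquad d_t=\eta_tq_t,\qquad y_{t+1}=y_t+d_t,\qquad b_t=\min\{\rho_0d_t,G\}.$$

Set $F_{t+1}=F+b_t/4$ for $t<n$, and $F_{n+1}=0$.

**Step 2: the function.** If $n=0$, take $\phi=0$. Otherwise let $\phi(0)=0$ and specify a continuous derivative $\phi'$. It equals $-F$ to the left of $0$ and vanishes to the right of $y_{n+1}$. On $[y_t,y_{t+1}]$, it first rises linearly from $-F_t$ to $b_t/2-F$, and then moves linearly to $-F_{t+1}$.

On the second part, $\phi'$ has mean at least $b_t/8-F$ and falls by at most $3b_t/4$. Choose the first part of length at most $d_t/4$, and short enough that

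$$\phi(y_{t+1})-\phi(y_t)\ge d_t(b_t/10-F).$$

Then $\phi''\ge-\rho_0$ almost everywhere and $|\phi'|\le G/2$. Consequently

$$\Psi(y,u)=\Delta+\phi(y)-2\epsilon u$$

is $G$-Lipschitz and $\rho_0$-weakly convex.

Run SGDM on $\Psi$. By induction, its first coordinate equals $y_t$ for $t\le n+1$ and is at least $y_{n+1}$ afterwards. Its second coordinate increases by $2\epsilon\eta_t\gamma_t$ at step $t$.

**Step 3: the climb.** For $t\le n$ we have $q_t\ge F\gamma_t\ge2\epsilon\gamma_t$. The second coordinate thus moves by at most $d_t$, and

$$\Psi(w_{t+1})-\Psi(w_t)\ge d_t\Big(\frac{b_t}{10}-2F\Big)\ge\begin{cases}b_t^2/(20\rho_0),&b_t\ge40F,\\-10F^2/\rho_0,&b_t<40F.\end{cases} \tag{5}$$

In the second case we used $b_t=\rho_0d_t$.

If $1/\beta\le t\le n$, then $q_t\ge F/2$, so $b_t\ge40F$. The total decrease is therefore at most $10F^2/(\beta\rho_0)\le\Delta/4$. Hence $\Psi(w_t)\ge3\Delta/4$ for all $t\le n+1$.

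Suppose that $\beta n\ge8$, and put $t_1=\lceil1/\beta\rceil\le n/4$. For $t<n$,

$$q_{t+1}\ge(1-\beta)q_t+\beta\min\{2q_t,G/4\}\ge\min\{(1+\beta)q_t,G/8\}.$$

Thus $b_t\ge\min\{40F(1+\beta)^{t-t_1},G\}$ for $t_1\le t\le n$. Since $1+\beta\ge2^\beta$, every $t\in[n/2,n]$ satisfies

$$b_t^2\ge\min\{\beta\rho_0\Delta\,2^{\beta n/2},G^2\}.$$

Summing (5) gives

$$\Psi(w_{n+1})\ge\tfrac34\Delta+\tfrac1{40}\min\{\Delta\,2^{\beta n/2},G^2n/\rho\}.$$

By (4), there is a constant $c_1\in(0,1/4]$ such that

$$\Psi(w_{n+1})\ge\Delta/2+c_1H_{c_1}. \tag{6}$$

If $\beta n<8$, then (4) bounds $\beta\tau$ by a constant. So (6) holds in that case too, for small enough $c_1$.

**Step 4: the loss bound.** Suppose there is a first $k\le n$ with $\Psi(w_{k+1})>M/2$. We end the climb at that step. Replace $F_{k+1}$ by $0$ and set $\phi'=0$ beyond $y_{k+1}$. This cannot decrease $\phi(y_{k+1})$.

On $[y_k,y_{k+1}]$, the function $\min\{\phi',0\}$ has the same endpoint values as $\phi'$, obeys the same bounds, and has nonpositive integral. Some convex combination of the two therefore gives $\Psi(w_{k+1})=M/2$. Use this combination and rename $k$ as $n$. Inequality (6) still holds, because $M/2\ge\Delta/2+M/4$.

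In all cases, every iterate now has $\Psi(w_t)\le M/2$. Define

$$f=\Gamma(\max\{\Psi,0\}),\qquad\Gamma(0)=0,\qquad\Gamma'(s)=\min\{1,(3/2-s/M)_+\}.$$

For $M=\infty$, $\Gamma$ is the identity.

The function $f$ is $G$-Lipschitz, takes values in $[0,M]$, and has $f(0)=\Delta$ and $f^*=0$. Since $\Gamma'\in[0,1]$ is $(1/M)$-Lipschitz, $f$ is weakly convex with parameter $\rho_0+G^2/M\le\rho$. The runs on $f$ and $\Psi$ coincide as long as $\Psi(w_t)>0$. So (6) proves the first claim.

**Step 5: no iterate is stationary.** Each step $t>n$ decreases $\Psi$ by at most $4\epsilon^2\eta_t$. Suppose $\epsilon^2\eta_TT\le cH_c$ with $c$ small. Then (3) and (6) give $\Delta/2\le\Psi(w_t)\le M/2$ for all $t\le T$.

On the open ball of radius $\Delta/(2G)$ about such an iterate, $0<\Psi\le3M/4$. Hence $\partial_uf\le-3\epsilon/2$ on that ball. Everywhere else, subgradients have a nonpositive $u$-component.

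Take any random pair $(v,g)$ with $g\in\partial f(v)$. If $v$ lies in the ball with probability at least $3/4$, then $\|\mathbb Eg\|\ge9\epsilon/8$. Otherwise

$$\mu\,\mathbb E\|v-w_t\|^2\ge\frac{\mu\Delta^2}{16G^2}\ge\frac94\epsilon^2.$$

Therefore $\|\partial_{+\mu}f(w_t)\|\ge9\epsilon/8$. ∎

### B.4 Proof of Corollary 1

Write $T=X^2\sqrt\mu/\epsilon^4$ and $Y=(2+Z)/\log(2+Z)$. Let $X^\star=\min\{M,Y,1+\rho/\sqrt\mu\}$. Substituting the tuning gives

$$\beta=\frac{\sqrt6\,\epsilon^2}X,\qquad\frac X2\le\epsilon^2\eta_TT\le X,\qquad H_b=\min\Big\{M,\ e^{\sqrt6bZ/X},\ 1+\frac\rho{\sqrt\mu}\Big\}.$$

Also $\rho\eta_T\le1/X$, $\beta T\ge X/\epsilon$ and $\sqrt\mu\,\eta_T\le\beta$.

Let $X\ge C'X^\star$ with $C'$ large. Theorem 1 bounds the expected squared criterion by $O(\epsilon^2H_C/X)$, so it suffices to show $H_C\le X^\star$. This is immediate unless $X^\star=Y$. In that case $e^{\sqrt6CZ/X}\le\sqrt{2+Z}\le Y$.

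Let $X\le c'X^\star$ with $c'$ small. Since $Z\le\rho$ and $\rho\ge1$, we have $X\le5c'\rho$. Thus $\beta\rho\ge(120\epsilon)^2$, and Theorem 3 applies. It remains to show $X\le cH_c$, and only the exponential branch needs checking. If $Z\le2$, then $X\le3c'\le c$. If $Z>2$, then $e^{\sqrt6cZ/X}\ge2+Z\ge Y\ge X/c'$. ∎

### B.5 Proof of Proposition 1

We prescribe a rotating gradient that stays large while doing little net work.

**Step 1: the gradients.** Put $L=\sqrt\mu/648$ and $h_t=\beta\eta_t$. Define

$$\omega_t=\min\{1,\sqrt{Lh_t}\},\qquad\lambda_t=\max\{\beta,1/t\},\qquad\nu_t=\frac1{\max\{\omega_t,\lambda_t\}},\qquad s_t=\lambda_t\nu_t.$$

Both $\omega_t$ and $\lambda_t$ are nonincreasing, while $t\omega_t$ and $t\lambda_t$ are nondecreasing. This has three consequences:

- The set $I=\{t:\omega_t>\lambda_t\}$ is an interval.
- The sequence $\nu_t\ge1$ is nondecreasing, and $\nu_t/t$ is nonincreasing.
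- We have $0<s_t\le1$ and $|s_{t+1}-s_t|\le1/t$, with $s_t=1$ outside $I$.

Let $\theta_1=0$ and $\theta_{t+1}=\theta_t+\omega_t\mathbf 1_{t\in I}$. For $j=0,1,2$, set

$$F_t^j=\epsilon\big(160s_t+2\cos(\theta_t+2\pi j/3)\big).$$

Then $|F_t^j|\le162\epsilon$. The three cosines sum to zero and their squares sum to $3/2$, so $\sum_j(F_t^j)^2\ge6\epsilon^2$.

Fix $j$ and drop the superscript. If coordinate $j$ receives the derivatives $-F_t$, it follows

$$y_1=0,\qquad y_{t+1}=y_t+h_tp_t,\qquad p_t=\sum_{r\le t}(1-\beta)^{t-r}F_r.$$

**Step 2: each coordinate increases.** With $\sigma_t=\sum_{r\le t}(1-\beta)^{t-r}/r$, we claim that

$$10\epsilon\nu_t\le p_t\le170\epsilon\nu_t(1+\sigma_t). \tag{7}$$

Each $r$ with $0\le t-r\le1/(2\lambda_t)$ has $(1-\beta)^{t-r}\ge1/2$ and $s_r\ge\lambda_t\nu_t/2$. Also $s_r\le\nu_t(\beta+1/r)$ for all $r\le t$. Hence

$$\nu_t/8\le\sum_{r\le t}(1-\beta)^{t-r}s_r\le\nu_t(1+\sigma_t).$$

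It remains to show $|\sum_{r\le t}(1-\beta)^{t-r}e^{i\theta_r}|\le5\nu_t$. For $t\notin I$ this is trivial, since $\nu_t=\min\{t,1/\beta\}$.

Let $t\in I$. Every $r<\min I$ satisfies $r\le1/\omega_r\le\nu_t$, so these terms contribute at most $\nu_t$. For the others we use the Kusmin–Landau inequality [11]: if consecutive phase increments are monotone and lie in $[\omega,2\pi-\omega]$, then $|\sum_re^{i\theta_r}|\le\cot(\omega/4)\le4/\omega$. It bounds every tail sum over $I\cap[1,t]$ by $4\nu_t$. The weights $(1-\beta)^{t-r}$ increase to $1$, so the weighted sum is a convex combination of these tail sums. This proves (7).

**Step 3: interpolation.** We construct a $\sqrt\mu$-smooth function $f_j$ with $f_j(0)=0$, $|f_j'|\le162\epsilon$ and $f_j'(y_t)=-F_t$ for $t\le T$. The bump

$$\psi_t(y)=-F_t(y-y_t)\big(1-L|y-y_t|/\epsilon\big)_+^2$$

is $648L$-smooth, with $|\psi_t'|\le162\epsilon$ and $|\psi_t|\le162\epsilon^2/L$.

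Call step $t$ *long* if $Lh_t>1$, and *short* otherwise. The long steps form an initial segment, and by (7) they have length at least $10\epsilon/L$. On a long step, set $f_j=\psi_t+\psi_{t+1}$.

On a short step, interpolate $f_j'$ linearly. We have $F_{t+1}=F_t$ unless $t$ or $t+1$ lies in $I$. In that case $1/t\le\lambda_t\le2\omega_t$, so

$$|F_{t+1}-F_t|\le322\epsilon\omega_t,\qquad h_tp_t\ge5\epsilon\omega_t/L.$$

The slope of $f_j'$ is therefore at most $65L$ in absolute value.

To the left of $y_1$ use $\psi_1$, and to the right of $y_T$ use $f_j(y_T)+\psi_T$.

**Step 4: the initial gap.** With $p_0=0$, a short step $r$ satisfies

$$f_j(y_r)-f_j(y_{r+1})=\frac{h_rp_r}2(F_r+F_{r+1})=\frac{h_r}2\big(p_rp_{r+1}-(1-\beta)p_{r-1}p_r+\beta p_r^2\big).$$

We have $h_r-(1-\beta)h_{r+1}\le(\beta+1/r)h_r$. By (7), we also have $p_{r+1}\le p_r+162\epsilon\le18p_r$ and $h_rp_r^2=O((1+\sigma_r)^2\epsilon^2/L)$. Finally, $\sigma_r\le\log(eT)$ for $r\le T$, and $\beta\sum_{r\le T}\sigma_r\le\log(eT)$.

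Summation by parts now shows that, for every $t\le T$,

$$-f_j(y_t)\le O\Big(\frac{\epsilon^2}L\Big)\Big(\log^2(eT)+\sum_{r\le T}\Big(\beta+\frac1r\Big)(1+\sigma_r)^2\Big)=O\big(\delta\epsilon\,(\beta T+\log^3(eT))\big).$$

Within a short step, $f_j$ varies by at most $162\epsilon h_rp_r\le17h_rp_r^2$. Together with the bound on the bumps, this extends the estimate to all of $\mathbb R$.

Let $f(w)=\sum_jf_j(w^j)$, shifted to have minimum zero. It is $G$-Lipschitz and $\sqrt\mu$-smooth, and its initial gap is at most $\Delta$ if $c_0$ is small.

By smoothness, $\|\nabla f(w)\|\le\|\mathbb E\nabla f(v)\|+(\mu\,\mathbb E\|v-w\|^2)^{1/2}$ for every random $v$. Hence, for all $t\le T$,

$$\|\partial_{+\mu}f(w_t)\|\ge\|\nabla f(w_t)\|/\sqrt2\ge\sqrt3\,\epsilon.\qquad∎$$

### B.6 Proof of Theorem 4

Put $N=\Delta/(\delta\epsilon)$, $R=G^2/\epsilon^2$ and $P=\rho\Delta/\epsilon^2$. Then

$$T_{\rm opt}=NR,\qquad Q=P\min\{N^a,R^{a/(1-a)}\},\qquad N\ge6\sqrt R,\qquad P\le NR.$$

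Write $\theta=\rho\eta_T$, so that $\tau=(T+1)\theta^{1/a}$.

**Part (a).** Let $T\le c'Q$ with $c'$ small. Then $T\le N^4$. Since $N\ge6G/\epsilon$ is large, $\log^3(eT)\le c_0N$. If $\beta T\le c_0N$, Proposition 1 applies.

Otherwise $\beta P\ge c_0/c'\ge120^2$, so Theorem 3 applies. Since $\epsilon^2\eta_TT=\Delta\theta T/P$, it suffices to show $\theta T/P\le cH_c/\Delta$.

We use $e^x\ge1+x\ge x^a$ for $x\ge0$. For the exponential branch,

$$e^{c\beta\tau}\ge(cc_0N)^a\theta\ge\frac{(cc_0)^a}{c'}\cdot\frac{\theta T}P.$$

For the Lipschitz branch,

$$1+\frac{G^2\tau}{\rho\Delta}\ge\Big(\frac{RT}P\Big)^a\theta\ge\frac1{(c')^{1-a}}\cdot\frac{\theta T}P.$$

The last step uses $(T/P)^{1-a}\le(c')^{1-a}R^a$. Both prefactors exceed $1/c$ when $c'$ is small.

**Part (b).** If $\rho\Delta<G^2$, increase $\rho$ to $G^2/\Delta$. The new value of $Q$ is at most $RN^a\le T_{\rm opt}$. We may thus assume $\rho\Delta\ge G^2$.

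For a large constant $A$, choose $\eta$ and $\beta$ so that

$$\eta_T=\frac{A\Delta}{\epsilon^2T},\qquad\beta=\sqrt\mu\,\eta_T=\frac{AN}T.$$

Let $T\ge C'(T_{\rm opt}+Q)$, with $C'$ large in terms of $A$. Then $\beta\le1$, $\beta T\ge24$ and $\theta=AP/T\le1/16$. At least one of the following two cases holds.

- If $T\ge C'PN^a$, then $\beta\tau\le2AN(AP/T)^{1/a}\le1$.
- If $T\ge C'PR^{a/(1-a)}$, then $G^2\tau/(\rho\Delta)\le2A^{1/a}R(P/T)^{(1-a)/a}\le1$.

In both cases $H_C\le\max\{e^C,2\}\Delta$. Theorem 1 gives

$$\mathbb E\|\partial_{+\mu}f(w_S)\|^2\le C''\epsilon^2\Big(\frac1A+\frac A{C'}+\frac1{A^2}\Big),$$

where $C''$ depends only on $a$. Choosing first $A$ and then $C'$ large makes the right side at most $\epsilon^2$. Jensen's inequality completes the proof. ∎
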